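# Optimal control of planar anisotropic Allen–Cahn equations has no sharp interface limit independent of the potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal values of a control problem for the planar anisotropic Allen–Cahn equation as the interface thickness tends to zero. The anisotropy is any smooth, uniformly convex norm, and the potentials are even double wells with nondegenerate minima. For every such anisotropy and potential we find a hexagonal domain, a smooth shape and a second potential with the same surface tension for which the two optimal values stay a positive distance apart. The cause lies in the junctions that a control can hold at vanishing cost. We prove that every balanced junction of $2k\ge4$ distinct rays is the asymptotic cone of an entire stationary solution for the potential $(1-s^{2N})^2$ when $N$ is large. For each fixed potential, however, some balanced junctions of six rays cannot be held. The solutions are constructed from a dual Plateau problem with a lightlike polygon as boundary.

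## 1 Introduction

This paper concerns optimally controlled anisotropic phase fields with small interface thickness $\varepsilon$. We consider the problem of Blank and Meisinger [4] in two space dimensions and without regularization. Let $A=\frac12\gamma^2$ and
$$\mathcal E_\varepsilon(y)=\int_\Omega \varepsilon A(\nabla y)+\varepsilon^{-1}\psi(y)\,dx .$$
With $Q=(0,T)\times\Omega$, the problem is
$$\min\ J(y,u)=\frac12\|y(T)-y_\Omega\|^2_{L^2(\Omega)}+\frac{\lambda}{2\varepsilon}\|u\|^2_{L^2(Q)}\tag{1.1}$$
subject to
$$\varepsilon\partial_ty-\varepsilon\operatorname{div}A'(\nabla y)+\varepsilon^{-1}\psi'(y)=u\ \text{ in }Q,\qquad A'(\nabla y)\cdot\nu_\Omega=0\ \text{ on }\partial\Omega,\qquad y(0)=y_0 .\tag{1.2}$$

For $u=0$ the interfaces converge to the flow $V=\gamma(\nu)\kappa_\gamma$, see [1, 17]. Along smooth evolutions the control cost formally tends to
$$\frac{\lambda\sigma}{2}\int_0^T\!\!\int_{\Gamma_t}\frac{(V-\gamma(\nu)\kappa_\gamma)^2}{\gamma(\nu)},\qquad \sigma=\int_{-1}^1\sqrt{2\psi}.$$
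One therefore expects (1.1)–(1.2) to approximate a geometric control problem in which $\psi$ enters only through $\sigma$. This matters for computations such as those in [4], where shapes are held, split and merged.

In the isotropic case the control cost is the Allen–Cahn action. Kohn, Otto, Reznikoff and Vanden-Eijnden [14] proposed a limit functional for it. Mugnai and Röger [22] proved a lower bound on evolving integral varifolds, using the theorem of Röger and Schätzle [23], which was recently extended to all dimensions in [10]. Both functionals depend on $\psi$ only through $\sigma$. We show that no limit problem with this property exists, for any anisotropy in the following class.

**Assumptions 1.1.**

a. $\gamma$ is a norm on $\mathbb R^2$, smooth away from $0$, and $A''(p)$ is positive definite for $p\ne0$.

b. $\psi\in C^\infty(\mathbb R)$ is even, $\psi(1)=\psi'(1)=0$ and $\psi'<0$ on $(0,1)$. On $[1,\infty)$ the function $\psi''$ has a positive lower bound and at most polynomial growth. Moreover $\sigma=1$.

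These assumptions hold throughout. The normalization of $\sigma$ only rescales $\varepsilon$ and $\lambda$. Part a covers the planar BGN-anisotropies of [4]. Part b covers
$$\psi_N(s)=\tfrac12c_N^2(1-s^{2N})^2,\qquad c_N=\tfrac{2N+1}{4N},$$
of which $\psi_1$ is the usual quartic potential.

Write $p^\perp=(-p_2,p_1)$ and let $\gamma^\circ$ be the dual norm. A *junction* consists of $2k\ge4$ distinct rays from the origin whose directions $\tau_1,\dots,\tau_{2k}$, in counterclockwise order, satisfy the force balance
$$\textstyle\sum_i\gamma'(\tau_i^\perp)=0 .$$
The vectors $\gamma'(\tau_i^\perp)$ are then the sides of a convex polygon $P$, the *force polygon*. Lengths of sides and perimeters are always measured in $\gamma^\circ$, so all sides of $P$ have length one. Conversely, every convex $2k$-gon with unit sides and angles less than $\pi$ comes from a junction. We prove the following.

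- Every junction is the asymptotic cone of an entire solution of $\operatorname{div}A'(\nabla Y)=\psi_N'(Y)$ once $N$ is large (Theorem 4.5).
- For every fixed $\psi$ there are junctions of six rays without such a solution (Corollary 3.2).
- A junction of six rays which do not form three lines can be held at vanishing cost if and only if such a solution exists (Theorem 5.2).

Consequently, for every $\gamma$ and $\psi$ there are a hexagonal domain and a smooth shape for which the optimal values belonging to $\psi$ and to some $\psi_N$ stay apart as $\varepsilon\to0$ (Theorem 5.3). We do not identify the limit for a fixed potential.

It is known that saddle solutions make crossings of interfaces free of diffuse curvature energy, see [21]. The constructions of solutions with finitely many ends that we know of are isotropic. They give ends on or near a union of straight lines [8, 15, 16]. For the isotropic sine-Gordon equation the ends always form lines, by the classification of Liu and Wei [18]. Our construction is not a perturbation of lines, and our obstruction uses neither integrability nor a monotonicity formula.

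The main tool is the primitive of the stress tensor, which appears for the isotropic equation in [24]. Using it as a new coordinate is an idea known from $T\bar T$-deformed field theories [6]. The resulting boundary value problem resembles the construction of saddle towers from Jenkins–Serrin graphs [13]. A related correspondence for one-phase free boundaries is due to Traizet [25]. Our treatment of spacelike graphs follows Bartnik and Simon [3].

The paper is organized as follows. Section 2 studies almost stationary states on all scales. Section 3 describes the ends of entire solutions and derives the obstruction. Section 4 constructs solutions with a prescribed junction. The final section returns to the control problem.

## 2 The force map of almost stationary states

In this section we show that an almost stationary state near a junction of six rays, other than three lines, contains an entire solution with the same junction. Until Section 5 we set $\varepsilon=1$.

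Let $S=\sqrt{2\psi}$ and $w(s)=\int_{-1}^sS$, and let $H$ solve $H'=S(H)$, $H(0)=0$. Then $|H''|\le CH'\le Ce^{-c|t|}$. We put $A''(0)=\mathrm{Id}$. Homogeneity gives $A''(p)p=A'(p)$ and
$$|A''(p)-A''(q)|\,|q|\le C|p-q|.\tag{2.1}$$

For $Y\in C^1\cap H^2_{\rm loc}$ we write $g=\gamma(\nabla Y)$ and
$$\mathsf e=\psi(Y)+A(\nabla Y),\qquad \xi=\psi(Y)-A(\nabla Y),\qquad f=\operatorname{div}A'(\nabla Y)-\psi'(Y).$$
We also define the $\mathbb R^2$-valued form
$$\omega=\xi\,dx+A'(\nabla Y)\,dY,\qquad |\omega|\le C\mathsf e .$$

Two identities will be used repeatedly. First, for any Lagrangian $L(Y,p)$ and $p=\nabla Y$, differentiation gives
$$d\big[(L-p\cdot L_p)\,dx+L_p\,dY\big]=-(\operatorname{div}L_p-L_Y)\,p^\perp\,dx_1\wedge dx_2.\tag{2.2}$$
In particular $|d\omega|=|f||\nabla Y|$. Second, where $Y$ is smooth and $\nabla Y\neq0$,
$$\operatorname{div}\frac{A''(\nabla Y)\nabla\xi+fA'(\nabla Y)}{g^2}=0.\tag{2.3}$$
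Indeed, with $\mathbf n=\gamma'(\nabla Y)$ this field equals $(\operatorname{div}\mathbf n)\mathbf n-(D\mathbf n)\mathbf n$. Its divergence is $2\det D\mathbf n$, which vanishes because $\mathbf n$ takes values in a curve.

An *entire solution* is a function on $\mathbb R^2$ with $f=0$, $|Y|\le1$ and $\xi\ge0$. The last condition is automatic [20, 7], but we shall always obtain it directly. Solutions belong to $C^{1,\alpha}_{\rm loc}\cap H^2_{\rm loc}$ and are smooth where $\nabla Y\ne0$. By (2.2) there is a *force map* $\Phi$ with $d\Phi=\omega$. We say that $\psi$ *realizes* a polygon $P$ if $P$ is the closed convex hull of the range of such a map.

Now let $D_n$ be discs or the whole plane. Let $Y_n\in C^1\cap H^2_{\rm loc}(D_n)$, and let $\Phi_n:D_n\to\mathbb R^2$ be continuous and uniformly bounded. We call the sequence *admissible* if $\limsup\|Y_n\|_\infty\le1$, $\|f_n\|_{L^2}\to0$ and
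$$\sup_{[x,x']\subset D_n}\Big(\Big|\Phi_n(x')-\Phi_n(x)-\int_{[x,x']}\omega_n\Big|+\int_{[x,x']}\xi_n^-\Big)\to0 .\tag{2.4}$$
Entire solutions with uniformly bounded force maps are an example.

Admissible sequences are bounded in $H^2$ on interior unit discs. Suppose $\operatorname{dist}(x_n,\partial D_n)\to\infty$. Then a subsequence of $Y_n(x_n+\cdot)$ converges to an entire solution, which we call a *local limit*. The traces of the gradients on segments converge in $L^2$, so $\Phi_n(x_n+\cdot)$ converges locally uniformly to a force map of the limit.

Let $b(\tau)$ be the gradient of the norm $\tau\mapsto\gamma(\tau^\perp)$. Then $b(\tau)^\perp=\gamma'(\tau^\perp)$ and $b(\tau)\cdot\tau>0$. The map $b$ is odd and induces an orientation preserving homeomorphism of directions.

**Lemma 2.1.** *An admissible sequence has the following properties for large $n$, uniformly for segments in $D_n$ and for discs with $r\ge2$ and $B_{4r}(x)\subset D_n$.*

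a) *For unit vectors $\tau$,*
$$b(\tau)\cdot\big(\Phi_n(x+l\tau)-\Phi_n(x)\big)\ge c\int_{[x,x+l\tau]}\big(|\xi_n|+(\partial_\tau Y_n)^2\big)-o(1).\tag{2.5}$$

b) *$\int_{B_r(x)}\mathsf e_n\le Cr$.*

c) *If $|Y_n(x)|\le1-\delta$, then $\int_{B_r(x)}\mathsf e_n\ge c_\delta r$.*

d) *There is $\delta_0>0$ such that for $\delta\le\delta_0$,*
$$\int_{B_r(x)\cap\{|Y_n|>1-\delta\}}\mathsf e_n\le C\delta\int_{B_{2r}(x)\cap\{|Y_n|\le1-\delta\}}\mathsf e_n+C\sqrt r .$$

*Proof.* a) Write $b=b(\tau)$ and $p=p'+\alpha b$ with $p'\parallel\tau^\perp$, so that $\alpha=p\cdot\tau/(b\cdot\tau)$. Since $\gamma$ is even, $b\cdot A'(p')=0$. Strong monotonicity of $A'$ gives
$$\alpha\, b\cdot A'(p)=(p-p')\cdot(A'(p)-A'(p'))\ge c\alpha^2 .$$
Hence $b\cdot\omega(\tau)\ge c|\xi|+c(\partial_\tau Y)^2-C\xi^-$, and (2.4) yields (2.5).

b) Integrate (2.5) over the horizontal and the vertical segments of a square of side $l$. This bounds the energy in the square by $Cl(\operatorname{osc}\Phi_n+o(1))$.

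c) By the uniform Hölder bound, the unit square centered at $x$ carries energy at least $c_\delta$. The proof of b) then bounds the oscillation of $\Phi_n$ on it from below. By (2.5), the values of $\Phi_n$ in any square lie within $o(1)$ of the convex hull of its boundary values. So $\Phi_n$ oscillates by a fixed amount on the boundary of every larger concentric square. By (2.4), each such boundary carries energy at least $c_\delta$, and we integrate over these boundaries.

d) Let $\Theta(s)=s\mp1$ for $\pm s\ge1-\delta$, with $\Theta$ linear in between. Then $\Theta\psi'\ge0$ and $|\Theta|\le C\sqrt\psi$, and $\Theta\psi'\ge c\psi$ near the wells. Test the equation defining $f_n$ with $\Theta(Y_n)\phi^2$, where $\phi$ is a cutoff between $B_r$ and $B_{2r}$. By b), the terms containing $f_n$ and $\nabla\phi$ are $O(\sqrt r)$ and $O(1)$. This gives d). ∎

Next we pass to large scales. Let $r_n\to\infty$ and $\operatorname{dist}(x_n,\partial D_n)/r_n\to\infty$. By (2.4), Lemma 2.1 b) and the Kolmogorov–Riesz criterion, a subsequence satisfies
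$$\Phi_n(x_n+r_n\cdot)\to\Phi\ \text{ in }L^1_{\rm loc}\text{ and a.e.},\qquad r_n\big(|\xi_n|\,\mathrm{Id}+\nabla Y_n\otimes\nabla Y_n\big)(x_n+r_n\cdot)\,dx\rightharpoonup\Lambda .$$
We call $(\Phi,\Lambda)$ a *network* and set
$$\Sigma=\operatorname{spt}\Lambda,\qquad P_x=\bigcap_{\rho>0}\overline{\operatorname{conv}}\,\Phi(B_\rho(x)\setminus\Sigma),\qquad P_\infty=\overline{\operatorname{conv}}\,\Phi(\mathbb R^2\setminus\Sigma).$$

**Lemma 2.2.** *Every network has the following properties.*

a) *For $x\in\Sigma$ we have $cr\le\operatorname{tr}\Lambda(B_r(x))\le Cr$. Off $\Sigma$, the map $\Phi$ is locally constant and the rescaled $Y_n$ converge locally uniformly to $\pm1$ along a subsequence.*

b) *If $x_n'\to x$, every limit point of $\Phi_n(x_n+r_nx_n')$ lies in $P_x$.*

c) *The level sets of $\Phi$ in $\mathbb R^2\setminus\Sigma$, called faces, are convex.*

d) *For every $x_0$ we have $\int|x-x_0|^{-3}\,(x-x_0)\cdot d\Lambda(x)(x-x_0)\le C$.*

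*Proof.* Part a) follows from Lemma 2.1 b)–d). In particular $\Sigma$ has locally finite length.

Let $z$ be a limit point as in b). For almost every $x'$, (2.5) gives $b(\tau)\cdot z\le b(\tau)\cdot\Phi(x')$, where $\tau$ points from $x$ to $x'$. Since $b(\tau)$ takes all directions, $z\in P_x$.

For c), suppose $\Phi$ takes the same value near $x$ and near $x'$. Integrate (2.5) over parallel segments joining the two neighborhoods. Near each point of $[x,x']$ this gives $\tau\cdot\Lambda\tau=0$ for two independent directions $\tau$. So $\Lambda=0$ there.

Finally, d) follows by integrating (2.5) over the rays from $x_0$. ∎

By a diagonal argument, limits of rescaled networks are again networks. Their supports converge locally in Hausdorff distance by a), and the proof of b) applies to such sequences as well. We call a network a *cone* if $x\cdot\Lambda x=0$. By d), all blow-ups and blow-downs of networks are cones. For the same reason, so are the blow-downs of an entire solution with bounded force map.

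The next lemma is an anisotropic form, for planar cones, of the integrality theorem of Hutchinson and Tonegawa [12].

**Lemma 2.3.** *In a cone, $\Sigma$ consists of finitely many rays. Crossing the ray with direction $\tau_i$ counterclockwise, $\Phi$ jumps by $m_i\gamma'(\tau_i^\perp)$. Here $m_i\ge1$ is an integer and $\sum m_i$ is even.*

*Proof.* We have
$$|\omega(\tau)|\le|\xi|+Cg|\partial_\tau Y|.\tag{2.6}$$
Taking $\tau$ radial shows that $\Phi$ is $0$-homogeneous. Since the faces are convex, $\Sigma$ is a union of rays. There are finitely many by Lemma 2.2 a).

Fix a ray, with direction $\tau$ and normal $\nu=\tau^\perp$, and fix $\delta\le\delta_0$. Along the ray $\tau\cdot\Lambda\tau=0$. By Fubini's theorem and Lemma 2.1 b), d), we can choose segments $I_n$ in direction $\nu$ which, after rescaling, join the two adjacent faces and satisfy
$$\int_{I_n}\mathsf e_n\le C,\qquad \int_{I_n\cap\{|Y_n|>1-\delta\}}\mathsf e_n\le C\delta,\qquad \int_{\{\operatorname{dist}(\cdot,I_n)<L_n\}}|\xi_n|+(\partial_\tau Y_n)^2\to0 .$$
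Here $L_n\to\infty$ slowly.

A local limit centered at points of $I_n\cap\{|Y_n|\le1-\delta\}$ satisfies $\xi=\partial_\tau Y=0$. It is therefore $H(\pm\nu\cdot x/\gamma(\nu)+\text{const})$. The integral of $\omega$ across this profile is $\gamma'(\nu)$, for either sign.

Along a subsequence, $I_n\cap\{|Y_n|\le 1-\delta\}$ is thus covered by a fixed number $m\le C$ of transitions whose mutual distances diverge. The jump of $\Phi$ is $m\gamma'(\nu)+O(\delta)$, and $m$ is odd exactly when the adjacent phases differ. Letting $\delta\to0$ gives integrality and the parity of $\sum m_i$. The jump is nonzero by Lemma 2.2 c). ∎

The values of a cone are thus the vertices of a convex polygon with integer sides and even perimeter. We call such polygons *even*, allowing points and doubly counted segments. The ray $\tau_i$ corresponds to the side with outer normal $b(\tau_i)$, so the polygon determines the rays and their multiplicities.

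By Lemma 2.2 b), every blow-up of a network at $x$ has the polygon $P_x$, and every blow-down has the polygon $P_\infty$. Likewise, the closed convex hull of the range of a bounded force map is the polygon of every blow-down of the solution. All these sets are therefore even polygons.

**Lemma 2.4.** *Near each point $x$, the set $\Sigma$ and the map $\Phi$ of a network coincide with those of the cone given by $P_x$. If all $P_x$ have perimeter at most $4$, then $P_\infty$ is centrally symmetric.*

*Proof.* All blow-ups at $x$ have the same polygon. So near $x$ the set $\Sigma$ lies in arbitrarily thin sectors around the rays, and outside these sectors $\Phi$ equals the vertices of $P_x$.

Consider the thin sector around a ray $\tau$ of multiplicity $m$. For $x'\in\Sigma$ in this sector and close to $x$, Lemma 2.2 b) places $P_{x'}$ in a small neighborhood of the corresponding side of $P_x$. The sides of $P_{x'}$ have length at least one, so all rays at $x'$ are almost parallel to $\pm\tau$.

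A segment crossing the sector in direction $\tau^\perp$ therefore meets $\Sigma$ in finitely many points. The jumps along it are sums of $\gamma^\circ$-unit vectors close to $\gamma'(\tau^\perp)$, and their total is exactly $m\gamma'(\tau^\perp)$. Hence there are exactly $m$ of these vectors. By strict convexity, each equals $\gamma'(\tau^\perp)$.

It follows that $b(\tau)\cdot\Phi$ is constant in a fixed sector around the ray, near $x$. By (2.5) and (2.6), $\partial_\tau\Phi=0$ there. Every line parallel to the ray, except its own line, enters this sector through one of the two outer faces. So $\Phi$ is constant on each side of the ray, which proves the first claim.

By strict convexity, an even polygon of perimeter at most $4$ is a point, a segment or a parallelogram. If all $P_x$ are of this kind, every edge continues straight through every vertex with the same multiplicity. Then $\Sigma$ is a union of lines, finitely many by Lemma 2.2 a). The sides of $P_\infty$ consequently come in opposite pairs. ∎

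**Theorem 2.5.** *Let $P$ be an even polygon of perimeter $6$ which is not centrally symmetric. Let $(Y_n,\Phi_n)$ be admissible with $\sup_{D_n}\operatorname{dist}(\Phi_n,P)\to0$. Assume there are discs $B_{\rho_n}(x_n)$ with $\rho_n\ge1$ and $\operatorname{dist}(x_n,\partial D_n)/\rho_n\to\infty$, such that the distance from each vertex of $P$ to $\Phi_n(B_{\rho_n}(x_n))$ tends to zero. Then $\psi$ realizes $P$.*

*Proof.* Choose $\eta>0$ such that every convex subset of $P$ coming within $\eta$ of all vertices has perimeter greater than $4$. A proper closed convex subset of $P$ has perimeter less than $6$. Hence $P$ is the only even polygon in $P$ that comes within $\eta$ of all vertices. Call a disc *good* if its image under $\Phi_n$ comes within $\eta$ of all vertices.

Take $L_n\to\infty$ with $L_n\rho_n=o(\operatorname{dist}(x_n,\partial D_n))$. Starting from the given disc, replace a good disc $B_\rho(x)$ with $\rho\ge2$ by a good disc of radius $\rho/2$ centered in $B_{L_n\rho}(x)$, as long as this is possible. The center moves by at most $2L_n\rho_n$ in total. Denote the final disc again by $B_{\rho_n}(x_n)$.

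Suppose $\rho_n\to\infty$ along a subsequence. The network obtained at these centers and scales has $P_\infty=P$ by Lemma 2.2 b). No $P_x$ equals $P$, since otherwise the procedure could be continued. So all $P_x$ have perimeter at most $4$, which contradicts Lemma 2.4.

Thus $\rho_n$ is bounded. The polygon of a local limit at $x_n$ is even, lies in $P$ and comes within $\eta$ of all vertices. It therefore equals $P$. ∎

## 3 Entire solutions for a fixed potential

In this section we show that the ends of an entire solution are simple and asymptotically straight. Isotropic results of this kind were proved by Gui [11] and Wang [26]. Since $A''$ is discontinuous at the origin, we argue by comparison, using barriers of the type introduced by Fife and McLeod [9].

For a ray $\tau$ with normal $\nu=\tau^\perp$ we use the coordinates $s=b(\tau)\cdot x$ and $t=\nu\cdot x/\gamma(\nu)$. They satisfy $\gamma(\nabla t)=1$ and $\gamma'(\nabla t)\cdot\nabla s=0$. Hence
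$$A(\nabla Y)=\tfrac12Y_t^2+O(Y_s^2),\qquad \nabla s\cdot A'(\nabla Y)=O(|Y_s|).\tag{3.1}$$

**Theorem 3.1.** *Let the entire solution $Y$ realize a polygon $P$ with nonempty interior. Then all sides of $P$ have length one. Away from any conical neighborhood of the rays, $1-|Y|$ decays exponentially in $|x|$. For each ray there is a planar solution $\bar H=\pm H(t-c_\infty)$ such that, for small $\theta>0$,*
$$\|Y-\bar H\|^2_{H^2(\{|s-R|<1,\ |t|<\theta s\})}=o(1/R)\qquad(R\to\infty).\tag{3.2}$$

*Proof.* All blow-downs have the same rays, so $\{|Y|\le1-\delta\}$ lies within distance $o(|x|)$ of them. If $|Y|\ge1-\delta_0$ on $B_r(x)$, the maximum principle gives $1-|Y(x)|\le Ce^{-cr}$. Also $|\nabla Y|\le C(1-|Y|)$, because $\xi\ge0$. This proves the exponential decay.

Fix a ray and a thin sector $V=\{s\ge s_*,\ |t|\le\theta s\}$ with $s_*$ large. We may assume $Y\to1$ along its upper side.

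*Step 1: a comparison estimate.* Let $\ell$ be affine with $\gamma(\nabla\ell)=1$ and $|\nabla\ell-\nabla t|\le\alpha_0$. For $s_0\le s\le s_1$ put
$$q=\delta\big(e^{-\kappa(s-s_0)}+e^{-\kappa(s_1-s)}\big),\qquad Z=H(\ell+Mq)-q .$$
Then $\nabla Z\neq0$, $q''=\kappa^2q$ and $|q'|\le\kappa q$. We use (2.1), the bound $|H''|\le CH'$, and $\psi'(H)-\psi'(H-q)\ge(c-CH')q$. These give
$$\operatorname{div}A'(\nabla Z)-\psi'(Z)\ge q\Big[c-C\kappa+H'\big(cM\kappa^2-C-C\alpha_0M\kappa-CM^2\kappa^2\delta\big)\Big].$$
Choose $\kappa$ small, then $M$ large, then $\alpha_0$ and $\delta_1$ small. For $\delta\le\delta_1$ the function $Z$ is a strict subsolution.

Let $s_0$ be large, $e^{-\kappa s_0}\le\delta\le\delta_1$ and $|c_0|\le\theta s_0/2$. We claim that, in $V$,
$$Y\ge H(t-c_0)-\delta\ \text{ at }s=s_0\quad\Longrightarrow\quad Y\ge H(t-c_0-3M\delta)-\delta e^{-\kappa(s-s_0)}\ \text{ for }s\ge s_0.\tag{3.3}$$
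Let $\ell$ be the positive multiple of $t-c-\alpha(s-s_0)$ with $\gamma(\nabla\ell)=1$, where $c\ge c_0+3M\delta$. Take $\alpha>0$ small and then $s_1$ large. Then $Z<Y$ on the boundary of $V\cap\{s_0\le s\le s_1\}$:

- At $s=s_0$ this follows from the hypothesis.
- On the upper side, $Z<1-q<Y$ by the exponential decay, since $\kappa$ is small.
- On the lower side, $Z<-1$.
- At $s=s_1$, we have $Z<-1$ for $t\le\alpha s_1/2$, and $Z<1-\delta<Y$ otherwise.

For large $c$ we have $Z<-1$ throughout. We decrease $c$ to $c_0+3M\delta$. At a first interior contact point $\nabla Y\ne0$, so $Y$ is smooth there, and this contradicts the strict differential inequality. Letting $s_1\to\infty$ and then $\alpha\to0$ proves (3.3).

*Step 2: multiplicity one.* The hypothesis of (3.3) holds for $\delta=\delta_1$, $c_0=\theta s_0/2$ and large $s_0$. The same argument applies below the ray, with $-t$ and the appropriate sign of $Y$. So $|Y|\ge1-\delta_0$ in $V$ for $|t|\ge C$, and therefore
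$$1-|Y|+|\nabla Y|\le Ce^{-c|t|}\quad\text{in }V.$$
Integrating $\omega$ gives $|\Phi-a_\pm|\le Ce^{-c|t|}$ for $\pm t\ge0$, where $a_\pm$ are the endpoints of the corresponding side of $P$. Applying (2.5) on the lines $t=\text{const}$, we obtain
$$\int_V\xi+Y_s^2<\infty.\tag{3.4}$$
Every limit of translates of $Y$ along the ray is thus a pure phase or a single planar profile. By dominated convergence, $a_+-a_-$ is the integral of $\omega$ across such a limit. Hence the side has length one, and $Y\to-1$ below the ray.

*Step 3: the rate.* Integrate $\nabla t\cdot\omega$ over a section $s=\text{const}$ of $V$. By (3.1),
$$\int\psi(Y)+\tfrac12Y_t^2+O(Y_s^2)\,dt=1+O(e^{-cs}).$$
The integral $\int S(Y)Y_t\,dt$ is also $1+O(e^{-cs})$. Subtracting gives
$$\int(Y_t-S(Y))^2dt\le C\int Y_s^2\,dt+Ce^{-cs}.$$
By (3.4), the right-hand side is $o(1/R)$ for some $s_0\in(R/4,R/2)$.

Let $c_0$ be a zero of $Y(s_0,\cdot)$. It is bounded by Step 2. The function $v=Y(s_0,\cdot)-H(\cdot-c_0)$ solves
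$$v'=\vartheta v+(Y_t-S(Y)),\qquad v(c_0)=0,$$
where $\vartheta$ is bounded and $\pm\vartheta\le-c$ for $\pm t\ge C$. Hence $|v|\le\delta$ for some $\delta=o(R^{-1/2})$ with $\delta\ge e^{-\kappa s_0}$. Applying (3.3) from both sides yields
$$|Y-H(t-c_0)|\le C\delta e^{-c|t|}+\delta e^{-\kappa(s-s_0)}\qquad(s\ge s_0).$$
Thus $c_0$ converges to some $c_\infty$ as $R\to\infty$, and $|c_0-c_\infty|\le C\delta$. This proves (3.2) for the $L^2$-norm.

By (2.1), the difference $v=Y-\bar H$ satisfies $|A''(\nabla Y):D^2v|\le C(|v|+|\nabla v|)$. In the plane, the interior $H^2$-estimate holds for uniformly elliptic equations with measurable coefficients. It gives (3.2) after decreasing $\theta$. ∎

In particular, if $Y$ realizes the force polygon of a junction, then $Y(R\,\cdot)$ converges to $+1$ and $-1$ on alternate sectors of that junction.

**Corollary 3.2.** *For every $\gamma$ and $\psi$ there is a junction of six rays whose force polygon is not centrally symmetric and is not realized by $\psi$.*

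*Proof.* By continuity there is a triangle $\triangle$ with all sides of length $2$. Shrink it slightly and erect on each side, outwards, a triangle with two legs of length one. This gives convex hexagons $P_n\to\triangle$ with unit sides. For large $n$ they are not centrally symmetric.

Suppose infinitely many $P_n$ were realized. The corresponding solutions would satisfy the assumptions of Theorem 2.5 with $D_n=\mathbb R^2$ and $P=\triangle$. Then $\psi$ would realize $\triangle$, contrary to Theorem 3.1. ∎

## 4 Prescribed junctions for a class of potentials

We now construct an entire solution from its force polygon. The idea is to regard $w(Y)$ as a function $W$ of the variable $z=\Phi(x)$. Along an end, $\Phi$ traverses one side of $P$ while $w(Y)$ runs from $0$ to $1$ at unit speed. This suggests a Dirichlet problem on $P$.

In this section "1-Lipschitz" refers to $\gamma^\circ$, so it means $\gamma(\nabla W)\le1$. We regard $S$ as a function of $w\in(0,1)$ and put $K=2\frac{d}{dw}\log S$. With $\beta=\sqrt{1-\gamma(\nabla W)^2}$, the dual equation is
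$$\mathcal MW:=\operatorname{div}\frac{A'(\nabla W)}{\beta}=K(W)\Big(1+\frac1\beta\Big).\tag{4.1}$$
Solutions are required to lie in $C^1\cap H^2_{\rm loc}$ and to satisfy $\gamma(\nabla W)<1$. They are smooth where $\nabla W\ne0$. The next lemma holds for any smooth positive $S$.

**Lemma 4.1.** *Let $W$ solve (4.1) in a convex domain. Then there is a local $C^1$-diffeomorphism $X$ with*
$$DX=\frac{(1+\beta)\,\mathrm{Id}-A'(\nabla W)\otimes\nabla W}{S^2\beta}.$$
*For each local inverse $\Phi$ of $X$, the function $Y=w^{-1}\circ W\circ\Phi$ satisfies*
$$f=0,\qquad d\Phi=\omega,\qquad \xi=\frac{S^2\beta}{1+\beta}>0 .$$

*Proof.* Equation (4.1) is the Euler–Lagrange equation of $L=S^{-2}(1+\beta)$. The form in (2.2) is therefore closed, and its primitive is $X$.

The matrix $DX$ has the eigenvalue $(1+\beta)/(S^2\beta)$ on $\nabla W^\perp$ and the eigenvalue $(1+\beta)/S^2$ on $A'(\nabla W)$. The chain rule gives $\nabla Y=S\nabla W/(1+\beta)$. Hence $\xi=S^2\beta/(1+\beta)$ and $\mathsf e=S^2/(1+\beta)$. Comparing eigenvalues, we find
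$$D\Phi=\xi\,\mathrm{Id}+A'(\nabla Y)\otimes\nabla Y .$$
So $\omega$ is closed, and (2.2) gives $f=0$ where $\nabla Y\ne0$. Almost everywhere on the critical set the second derivatives vanish. There (4.1) gives $K(W)=0$, that is $\psi'(Y)=0$, and again $f=0$. ∎

Note that $|D\Phi|\le C\max S^2$. If $B_r(z)$ lies in the domain of $W$, continuation along radii defines $\Phi$ on a disc of radius $cr$ about $X(z)$.

Let $P$ be the force polygon of a junction, and label its vertices alternately even and odd. The following lemma is a strict version of a known inequality for sums of unit vectors [2].

**Lemma 4.2.** *Nonadjacent vertices of opposite parity have distance greater than one.*

*Proof.* One of the two chains of sides joining them turns by less than $\pi$. Let its sides be $v_1,\dots,v_{2l+1}$, where $l\ge1$. Choose $n$ with $\gamma(n)=1=n\cdot v_{l+1}$. The function $v\mapsto n\cdot v$ decreases strictly along both arcs of $\{\gamma^\circ=1\}$ from $v_{l+1}$ to $-v_{l+1}$. Hence $n\cdot v_i\ge n\cdot v_1$ for $i\le l$, and $n\cdot v_i>-n\cdot v_1$ for $i\ge l+2$. Summing gives $n\cdot\sum v_i>1$. ∎

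From now on $\psi=\psi_N$. The corresponding functions $K_N$ satisfy
$$K_N(1-w)=-K_N(w),\qquad 0\le K_N(w)\le\frac2w\ \text{ on }(0,\tfrac12],\qquad K_N\to0\ \text{ locally uniformly in }(0,1).\tag{4.2}$$
For the upper bound, note that $S(s)=c_N(1-s^{2N})$ is concave and increasing on $(-1,0)$. So $wK_N\le2(1+s)S'(s)/S(s)\le2$ there.

We write $(4.1)_\theta$ for the equation with $\theta K_N$ in place of $K$, where $0\le\theta\le1$. It corresponds to replacing $S$ by $S^\theta$ as a function of $w$. For radial functions, with $r=\gamma^\circ(z-z_0)$, we have
$$\mathcal M\,G(r)=\zeta'+\frac\zeta r,\qquad \frac1\beta=\sqrt{1+\zeta^2},\qquad\text{if }\ G'=\frac{\zeta}{\sqrt{1+\zeta^2}}.\tag{4.3}$$

The main difficulty is to keep $W$ away from the singular values $0$ and $1$. This is the role of the next lemma.

**Lemma 4.3.** *There are $N_0$ and a 1-Lipschitz function $h:P\to[0,\frac12)$, vanishing exactly at the even vertices, with the following property. For $N\ge N_0$ and $\theta\in[0,1]$, no local solution of $(4.1)_\theta$ touches $h$ from above at an interior point of $P$.*

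*Proof. Step 1: near a vertex.* Place an even vertex at $0$ and let $\mathcal C$ be the closed tangent cone of $P$ there. Choose $n$ with $n\cdot z>0$ on $\mathcal C\setminus\{0\}$. After multiplying $n$ by a small factor, choose $d$ with $\gamma(n\pm d)=1$.

Since $\gamma(d+n)=\gamma(d-n)$, the mean value theorem shows that the vectors $\gamma'(n\pm d)$ become orthogonal to $n$ as this factor tends to zero. We may thus assume that they lie outside $\mathcal C$, that $n$ and $d$ are independent, and that $\gamma(n)<\frac13$.

For $0<\delta<1$ define on $\mathcal C$
$$h_1(z)=\max_{|a|\le1}p_a\cdot z,\qquad p_a=\big(1+\delta(1-a^2)\big)n+ad .$$
Convexity gives $\gamma(p_a)\le|a|+3(1-|a|)\gamma(n)$, which is less than one for $|a|<1$. Hence $h_1$ is 1-Lipschitz. On $\mathcal C\setminus\{0\}$ it is $C^1$ and satisfies
$$0<n\cdot z\le h_1(z)\le(1-c)\gamma^\circ(z).$$

Where $|d\cdot z|\ge2\delta\,n\cdot z$ we have $\gamma(\nabla h_1)=1$, so no solution can touch $h_1$ there. In the remaining sector,
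$$h_1=(1+\delta)\,n\cdot z+\frac{(d\cdot z)^2}{4\delta\,n\cdot z}.$$
This function is convex and has nonzero gradient. For small $\delta$,
$$\mathcal Mh_1\ge\frac{A''(\nabla h_1):D^2h_1}{\beta}\ge\frac{c}{\delta\beta h_1}>\frac2{h_1}\Big(1+\frac1\beta\Big).$$
By (4.2), touching from above is impossible where $h_1\le\frac12$, for all $N$ and $\theta$.

*Step 2: away from the vertices.* Choose $v\ge0$ on $P$ with $v=\gamma^\circ(z-a)$ near each even vertex $a$, and with $v$ smooth, positive and free of critical points elsewhere in $P$. To obtain it, take a function on the plane with this local form which is positive elsewhere and has finitely many critical points. Then move these points out of $P$ by a diffeomorphism fixing a neighborhood of the even vertices.

Let $h_2=G(v)$, where $G(0)=0$ and $G'$ is given by (4.3) with $\zeta(v)=\rho e^{Lv}/v$. Near the even vertices $\mathcal Mh_2=L\zeta>0$. On the rest of $P$, uniformly as $\rho\to0$,
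$$\rho^{-1}\mathcal Mh_2\to\frac{e^{Lv}}v\Big(A''(\nabla v):D^2v+\big(L-\tfrac1v\big)\gamma(\nabla v)^2\Big).$$
Fix $L$ large and then $\rho$ small. Then $h_2<\frac12$, and off the even vertices $0<\gamma(\nabla h_2)<1$ and $\mathcal Mh_2>0$.

*Step 3: gluing.* Since $G'(0+)=1$, there are small $r_1,\eta>0$ with $h_2-\eta>h_1$ on the arcs $\{\gamma^\circ(z-a)=r_1\}\cap P$, and $h_2>\eta$ outside these arcs. Put $h=\max(h_1,h_2-\eta)$ inside the arcs and $h=h_2-\eta$ outside.

The set $\{h=h_2-\eta\}$ is compact and avoids the even vertices. On it, $h$, $\beta(\nabla h_2)$ and $\mathcal Mh_2$ have positive lower bounds. By (4.2), for large $N$ we have
$$\mathcal Mh_2>K_N(h)(1+1/\beta)\ge0$$
on this set. This excludes touching there, and Step 1 excludes it elsewhere. ∎

Let $\tilde h$ be the corresponding function for the odd vertices, and increase $N_0$ if necessary. If $W$ is a solution, so is $1-W$. Hence $1-\tilde h$ is an upper barrier.

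**Lemma 4.4.** *Let $N\ge N_0$, and let $D\Subset\operatorname{int}P$ be smooth and convex. Let $\varphi\in C^\infty(\mathbb R^2)$ satisfy $\gamma(\nabla\varphi)\le1-\kappa$ for some $\kappa>0$, and $h<\varphi<1-\tilde h$ on $\partial D$. Then (4.1) has a solution $W\in C^1(\bar D)$ with $W=\varphi$ on $\partial D$ and $h<W<1-\tilde h$.*

*Proof.* We first prove a uniform gradient bound for two families of solutions in $C^1(\bar D)$. The first consists of solutions of $(4.1)_\theta$ with data $\varphi$ that lie between the barriers. The second consists of solutions of $\mathcal MW=0$ with data $\theta\varphi$. All of them satisfy $|\mathcal MW|\le K_0/\beta$ with a fixed $K_0>0$. We write the argument for the data $\varphi$.

Fix $z_0\in\partial D$ with inner normal $\nu$. Let $G$ be given by (4.3) with $\zeta=Me^{-2K_0r}/r$. Choose $p$ with $\gamma(p)=1$ such that $G'(\rho)p-\nabla\varphi(z_0)$ is a positive multiple of $\nu$. Set
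$$z_1=z_0-\rho\gamma'(p),\qquad B(z)=\varphi(z_0)+G(\gamma^\circ(z-z_1))-G(\rho).$$
For large $M$ we have $\nu\cdot\gamma'(p)\ge c$, so $\operatorname{dist}(z_1,D)\ge c\rho$. The function $B-\varphi$ and its tangential derivative vanish at $z_0$.

Consider the limiting case $M=\infty$, in which $G(r)=r$. Then $B-\varphi\ge\rho$ wherever $\gamma^\circ(z-z_0)\ge3\rho/\kappa$. On the remaining arc of $\partial D$, the second derivative of $B-\varphi$ along the boundary is at least $c/\rho-C$. Fix $\rho$ small and then $M$ large, uniformly in $z_0$. By $C^2$-convergence, $B\ge\varphi$ on $\partial D$. Moreover,
$$\mathcal MB=-2K_0\zeta<-K_0\sqrt{1+\zeta^2}\quad\text{in }D .$$
So $W-B$ has no interior maximum, and $W\le B$. A lower barrier is obtained in the same way. Hence $\gamma(\nabla W)\le G'(\rho)<1$ on $\partial D$.

In the interior we apply Lemma 4.1 with $S^\theta$. By (2.3) and the strong maximum principle, $\xi=S^{2\theta}\beta/(1+\beta)$ attains its minimum on $\partial D$ or at a point where $\beta=1$. The function $S$ has positive upper and lower bounds between the barriers on $\bar D$. Hence there is $\delta>0$ with $\gamma(\nabla W)<1-\delta$ in both families.

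Extend $-\sqrt{1-\gamma(p)^2}$ from $\{\gamma\le1-\delta\}$ to a uniformly convex function $F$ with Lipschitz gradient, by continuing it quadratically in $\gamma$. Let
$$\mathcal O=\{U\in C^1(\bar D):\ h<U<1-\tilde h,\ \gamma(\nabla U)<1-\delta\ \text{ on }\bar D\}.$$
For $U\in\bar{\mathcal O}$, let $T_\theta U$ be the solution $W$ of
$$\operatorname{div}F'(\nabla W)=\theta K_N(U)\big(1+1/\beta(\nabla U)\big),\qquad W=\varphi\ \text{ on }\partial D .$$
By the global $C^{1,\alpha}$-estimate for uniformly elliptic equations in the plane [27, Chapter 12], $T_\theta$ is a compact homotopy. Lemma 4.3 and the gradient bound exclude fixed points on $\partial\mathcal O$.

The map $T_0$ is constant, and its value lies in $\mathcal O$. Indeed, the solutions of $\operatorname{div}F'(\nabla W)=0$ with data $\theta\varphi$ depend continuously on $\theta$ in $C^1$, and $\max\gamma(\nabla W)$ never equals $1-\delta$. The solution with data $\varphi$ lies strictly between the barriers by Lemma 4.3, because $\mathcal MW=0$ is invariant under adding constants. The Leray–Schauder degree is therefore one, and $T_1$ has a fixed point. ∎

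**Theorem 4.5.** *For every junction there is $N_0$ such that $\psi_N$ realizes its force polygon for all $N\ge N_0$. Thus $\operatorname{div}A'(\nabla Y)=\psi_N'(Y)$ has an entire solution with $2k$ ends in exactly the prescribed directions.*

*Proof. Step 1: the limit function.* Let $d$ be the $\gamma^\circ$-distance to the set of even vertices, and put $\varphi_0=\min(\max(d,h),1-\tilde h)$. This function is 1-Lipschitz. By Lemma 4.2, it equals $0$ at the even and $1$ at the odd vertices.

Contract $\varphi_0$ slightly towards $\frac12$, extend it and mollify. This gives data $\varphi_j\to\varphi_0$ which are admissible in Lemma 4.4 on domains $D_j$ exhausting $\operatorname{int}P$. Extend the solutions $W_j$ by $\varphi_j$. A subsequence converges uniformly on $P$ to a 1-Lipschitz function $W$. It has the same vertex values as $\varphi_0$ and satisfies $h\le W\le1-\tilde h$. The sides have length one, so $W$ is affine on each of them.

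*Step 2: $W$ solves (4.1).* Call a segment $[z,z']$ *null* if $W(z')-W(z)=\gamma^\circ(z'-z)$. By strict convexity, two successive null segments are collinear.

Fix $z_0\in\operatorname{int}P$. Lemma 4.1 gives solutions $Y_j$ and force maps $\Phi_j$ on a fixed disc about $0$, with $\Phi_j(0)=z_0$. A subsequence converges in $C^1_{\rm loc}$ to $(Y,\Phi)$, where $W\circ\Phi=w(Y)$, $\xi\ge0$ and $|Y(0)|<1$. There are two cases.

If $\xi(0)>0$, then $\Phi$ is locally invertible. So $W_j\to W$ in $C^1$ near $z_0$, and $W$ is a solution there.

If $\xi(0)=0$, then $\nabla Y(0)\ne0$, and (2.3) gives $\xi\equiv0$ near $0$. Differentiating yields $D^2Y\,A'(\nabla Y)=\psi'(Y)\nabla Y$. Hence $\nabla Y$ keeps its direction $\nu$ along the integral curve of $A'(\nabla Y)$ through $0$. On this curve $d\Phi=\gamma'(\nu)\,dw(Y)$. So $z_0$ lies in the relative interior of a null segment.

Suppose the second case occurs, and take a maximal null segment through $z_0$. An endpoint in $\operatorname{int}P$ would again belong to the second case, so the segment could be prolonged. An endpoint inside a side would produce two successive null segments that are not collinear. Both endpoints are thus vertices. They have opposite parity, are not adjacent and are at distance one. This contradicts Lemma 4.2, so $W$ solves (4.1) throughout $\operatorname{int}P$.

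*Step 3: the corresponding solution is entire.* Let $\Phi:B\to\operatorname{int}P$ be a branch of $X^{-1}$ on a disc $B$ of maximal radius about a fixed center. Suppose this radius is finite. Then $\Phi$ and $Y$ are Lipschitz up to $\partial B$. By maximality, $z_*=\Phi(x_*)\in\partial P$ for some $x_*\in\partial B$. From $|\nabla Y|\le C(1-|Y|)$ we get $|Y(x_*)|<1$, so $z_*$ is not a vertex.

Let $[a,a']$ be the side containing $z_*$, with $a$ even and outer normal $b$. Write $a'-a=\gamma'(n)$ with $\gamma(n)=1$. Since
$$1-\gamma^\circ(a'-z)\le W(z)\le\gamma^\circ(z-a),$$
the function $W$ is differentiable at $z_*$ relative to $P$, with gradient $n$.

The function $\phi=b\cdot(\Phi-z_*)$ is negative in $B$ and vanishes at $x_*$. Its gradient is $\nabla\phi=\xi b+(b\cdot A')\nabla Y$. Differentiating and using $f=0$ gives
$$A'':D^2\phi=2\psi'(Y)\,b\cdot A'=\frac{2\psi'(Y)}{\mathsf e}\,A'\cdot\nabla\phi\qquad\text{a.e.}$$
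The coefficients are bounded and $\phi\in H^2_{\rm loc}$. Hopf's lemma, based on Aleksandrov's maximum principle [27, Theorem 9.1], yields
$$\phi(x_*+r\nu_B)\le-cr\tag{4.4}$$
for small $r>0$, where $\nu_B$ is the inner normal of $B$ at $x_*$.

Along a sequence $r\to0$, the functions $(Y(x_*+r\cdot)-Y(x_*))/r$ and $(\Phi(x_*+r\cdot)-z_*)/r$ converge in $C^1_{\rm loc}$ of a half-plane to Lipschitz limits $\hat Y$ and $\hat\Phi$, which vanish at the origin. With $S_*=S(Y(x_*))$, differentiability of $W$ gives $S_*\hat Y=n\cdot\hat\Phi$. Therefore $q=\nabla\hat Y$ satisfies
$$S_*q=\hat\xi n+(n\cdot A'(q))\,q,\qquad \hat\xi=\tfrac12\big(S_*^2-\gamma(q)^2\big).$$
In particular $q\ne0$. Multiplying by $\gamma'(q)$ gives
$$n\cdot\gamma'(q)=\frac{2S_*\gamma(q)}{S_*^2+\gamma(q)^2}.$$
If $\hat\xi\ne0$, then $q\parallel n$. The left-hand side then has modulus one, which forces $\gamma(q)=S_*$, a contradiction. So $\hat\xi=0$, and the same identity gives $q=S_*n$. Since $b\cdot\gamma'(n)=0$, we obtain $b\cdot\hat\Phi\equiv0$. This contradicts (4.4).

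Hence $B=\mathbb R^2$ and $Y$ is an entire solution. Since $X\circ\Phi$ is the identity, the range of $\Phi$ is open and closed in $\operatorname{int}P$. It therefore equals $\operatorname{int}P$. The statement about the ends follows from Theorem 3.1. ∎

## 5 Behavior of the optimal values with respect to the interface thickness

In this last section we apply the preceding results to the task of keeping a smooth shape in place. Fix a junction and let $E$ be the union of every second sector. We take
$$\Omega=\{x:\ b(\tau_i)\cdot x<1\text{ for all }i\}.$$
This is a bounded convex polygon. The $i$-th ray leaves it through the interior of the $i$-th side. A planar profile along this ray satisfies the boundary condition on that side, since $\gamma'(\tau_i^\perp)\cdot b(\tau_i)=0$.

Round off the tips of the sectors of $E$ inside the unit disc, so that they become smooth convex sets with disjoint closures. Call the result $E_1$ and put $E_r=rE_1$. Let $\chi_E$ equal $1$ on $E$ and $-1$ elsewhere, and let $\operatorname{Per}_\gamma$ be the anisotropic perimeter in $\Omega$.

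The target is $y_\Omega=\chi_{E_r}$. Initial states $y_0^\varepsilon\in H^1(\Omega)$ are *well prepared* if
$$y_0^\varepsilon\to\chi_{E_r}\ \text{ in }L^1(\Omega),\qquad \mathcal E_\varepsilon(y_0^\varepsilon)\to\operatorname{Per}_\gamma(E_r).$$
The *standard* choice is $y_0^\varepsilon=\hat H(d/\varepsilon)$. Here $d$ is the signed $\gamma^\circ$-distance to $\partial E_r$, positive in $E_r$. The profile $\hat H$ is $H$, smoothly cut off to $\pm1$ on $\log^2\varepsilon\le|t|\le2\log^2\varepsilon$. We denote the optimal value of (1.1)–(1.2) by $j_\varepsilon^\psi(r)$.

To apply Section 2 to controlled states, we need an approximate version of the inequality $\xi\ge0$.

**Lemma 5.1.** *Let $Y$ run through a sequence of smooth functions on discs $B_{6R}$ with $R\to\infty$, such that*
$$\int\mathsf e\le CR,\qquad \int|\xi|=o(R),\qquad \int f^2=o(1/R).$$
*Then $\sup_{B_{4R}}|Y|\le1+o(1)$, and $\int_I\xi^-\to0$ uniformly over all segments $I\subset B_{2R}$.*

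*Proof.* Let $v=(|Y|-1)_+$. Test with $\operatorname{sign}(Y)v\phi^4$, where $\phi$ is a cutoff between $B_{5R}$ and $B_{6R}$. Young's inequality gives
$$\int_{B_{5R}}|\nabla v|^2+v^2\le C\int f^2+CR^{-4}\int v^2=o(1/R).$$
The local bound for subsolutions [27, Theorem 8.17] then gives $v\to0$ uniformly on $B_{4R}$.

Now let $\phi$ be a cutoff between $B_{3R}$ and $B_{4R}$, and put $\zeta=\xi^-\le g^2/2$. Quotients containing $\zeta$ or $\nabla\zeta$ are understood to vanish on $\{\zeta=0\}$. Test (2.3) with $(\zeta-\eta)_+\phi^2$ and let $\eta\to0$. This yields
$$\int\frac{|\nabla\zeta|^2}{g^2}\phi^2\le C\int f^2+C\int\frac{\zeta^2}{g^2}|\nabla\phi|^2\le C\int f^2+\frac C{R^2}\int|\xi|=o(1/R).$$

On $\{\zeta>0\}$ we have $g^2=2\psi+2\zeta$, and therefore
$$\operatorname{div}\Big(\frac{Y\zeta^2}{g^2}A'(\nabla Y)\Big)=\zeta^2-Y\psi'(Y)\frac{\zeta^2}{g^2}+O\Big(\zeta|f|+\zeta\frac{|\nabla\zeta|}g\Big).$$
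Assumption 1.1 b gives $-Y\psi'(Y)\ge-Cv$. Integrating against $\phi^2$, we obtain
$$\int\zeta^2\phi^2\le C\int\Big(f^2+v^2+\frac{|\nabla\zeta|^2}{g^2}\Big)\phi^2+C\int\frac{\zeta^2}{g^2}|\nabla\phi|^2=o(1/R).$$

Finally, let $U$ be a rectangle of width one with side $I$. Then
$$\int_I\zeta\le\int_U\zeta+|\nabla\zeta|\le C\sqrt R\,\|\zeta\|_{L^2(B_{3R})}+\|g\|_{L^2}\,\|\nabla\zeta/g\|_{L^2(B_{3R})}\to0 .\qquad∎$$

**Theorem 5.2.** *Let $T,\lambda>0$, and let $P$ be the force polygon of the junction.*

1. *If $\psi$ realizes $P$, then $\limsup_{\varepsilon\to0}j^\psi_\varepsilon(r)\le Cr$ for the standard initial states and all small $r$.*
2. *Suppose $P$ is a hexagon which is not centrally symmetric and is not realized by $\psi$. Then there are $c,r_0>0$ such that $\liminf_{\varepsilon\to0}j^\psi_\varepsilon(r)\ge c$ for all $r\le r_0$ and all well prepared initial states.*

*Proof.* 1. We prescribe a state and define the control by (1.2). Let $Y$ realize $P$, with the sign chosen so that its blow-down is $\chi_E$. For each sector of $E$ there is a vector $v_j$ such that the sector translated by $v_j$ is bounded by the two corresponding asymptotic lines of $Y$. The construction has three stages.

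*Sharpening the tips.* Let $\rho(t)=\sqrt{r^2-t}$ decrease from $r$ to $\varepsilon^{2/3}$. Translate the components of $E_{\rho(t)}$ by $\varepsilon v_j\min(1,2t/r^2)$. Let $d$ be the signed $\gamma^\circ$-distance to the resulting boundary, and put $y=\hat H(d/\varepsilon)$. Since $\gamma(\nabla d)=1$,
$$u=\hat H'(d/\varepsilon)\big(\partial_td-\operatorname{div}\gamma'(\nabla d)\big)+O(\varepsilon^{9}).$$
In the transition layer the bracket is $O(1/\rho)$ inside $B_{C\rho}$ and $O(\varepsilon/r^2)$ outside. This stage therefore costs
$$\varepsilon^{-1}\|u\|_{L^2}^2\le C\int_0^{r^2}\frac{dt}{\rho(t)}+o(1)\le Cr+o(1).$$
Let $\bar y$ be its final state, and put $\bar Y=\bar y(\varepsilon\,\cdot)$.

*Inserting the entire solution.* In the variables $x/\varepsilon$ and $t/\varepsilon^2$, the quantity $\varepsilon^{-1}\|u\|_{L^2}^2$ becomes $\varepsilon\iint(\partial_tY-f)^2$, evaluated on the rescaled state. Let $\phi$ equal $1$ on $\Omega/(2\varepsilon)$ and be cut off within a layer of unit width. Put
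$$Y_*=\bar Y+\phi\,(Y-\bar Y).$$
Interpolate linearly from $\bar Y$ to $Y_*$ during one unit of rescaled time.

The disc $B_{C\varepsilon^{-1/3}}$ contributes $O(\varepsilon^{-2/3})$ to the double integral, by the uniform local $H^2$-bounds. Outside this disc, $\bar Y$ agrees up to $O(\varepsilon^{10})$ with a profile $\bar H$ from Theorem 3.1 or with a pure phase. By (2.1), the residual $f$ of $\bar H+v$ is bounded by $C(|v|+|\nabla v|+|D^2v|)$. So by (3.2) the outer region contributes $O(|\log\varepsilon|)$. This stage costs $O(\varepsilon^{1/3})$.

*Resting.* Keep the state $Y_*(x/\varepsilon)$ until time $T$. Its residual vanishes where $\phi=1$ and is $O(\varepsilon^{10})$ where $\phi=0$. In the cutoff layer, (3.2) gives $\int f^2=o(\varepsilon)$. This stage costs at most $T\varepsilon^{-1}\int f^2=o(1)$.

The boundary condition holds at all times. The final state converges to $\chi_E$ in $L^2(\Omega)$, and $\|\chi_E-\chi_{E_r}\|^2_{L^2}\le Cr^2$. This proves part 1.

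2\. Suppose the assertion fails. A diagonal choice gives $\varepsilon_n\to0$ and pairs $(y_n,u_n)$ with
$$\varepsilon_n^{-1}\|u_n\|^2_{L^2(Q)}\to0,\qquad y_n(0),\,y_n(T)\to\chi_E\ \text{ in }L^1,\qquad \mathcal E_{\varepsilon_n}(y_n(0))\to\operatorname{Per}_\gamma(E).$$
Put $\mu=u-\varepsilon\partial_ty$. The chain rule for the semiconvex functional $\mathcal E_\varepsilon$ [5, Lemma 3.3] gives
$$\frac1\varepsilon\int_0^t\|u\|^2=\int_0^t\Big(\varepsilon\|\partial_ty\|^2+\frac1\varepsilon\|\mu\|^2\Big)+2\mathcal E_\varepsilon(y(t))-2\mathcal E_\varepsilon(y(0)).$$
Extend $w$ by constants outside $[-1,1]$. Since $\mathcal E_\varepsilon(y)\ge\int\gamma(\nabla w(y))$, we have $\liminf\mathcal E_{\varepsilon_n}(y_n(T))\ge\operatorname{Per}_\gamma(E)$. Hence both dissipation terms tend to zero, and the energies are at most $\operatorname{Per}_\gamma(E)+o(1)$ at all times. The Cauchy–Schwarz inequality then gives $\|\partial_tw(y_n)\|_{L^1(Q)}\to0$.

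We can thus choose time slices, again denoted $y_n$, with
$$w(y_n)\to\mathbf 1_E\ \text{ in }L^1,\qquad \mathcal E_{\varepsilon_n}(y_n)\to\operatorname{Per}_\gamma(E),\qquad \varepsilon_n^{-1}\|\mu_n\|^2_{L^2(\Omega)}\to0 .$$
As in [19], equality in the limit in $\mathcal E_\varepsilon\ge\int\gamma(\nabla w(y))$ implies $\varepsilon_nA(\nabla y_n)-\psi(y_n)/\varepsilon_n\to0$ in $L^1$. Reshetnyak's continuity theorem for the strictly convex norm $\gamma$ then gives
$$\varepsilon_nA'(\nabla y_n)\otimes\nabla y_n\rightharpoonup\gamma'(\nu)\otimes\nu\,\mathcal H^1|_{\partial E}=D\Phi_E.\tag{5.1}$$
Here $\Phi_E$ takes the vertices of $P$ as its values on the six sectors.

Let $Y_n=y_n(\varepsilon_n\cdot)$ and $R_n=\rho_0/\varepsilon_n$, where $B_{7\rho_0}\subset\Omega$. These functions lie in $H^2_{\rm loc}$ and satisfy the three bounds in Lemma 5.1. The map $Y\mapsto\operatorname{div}A'(\nabla Y)$ is continuous from $H^2$ to $L^2$, because $D^2Y=0$ almost everywhere on $\{\nabla Y=0\}$. So we may mollify and assume that the $Y_n$ are smooth.

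Define $\Phi_n(x)=\text{const}+\int_{[0,x]}\omega_n$. Since $\|f_n\nabla Y_n\|_{L^1}\to0$, Stokes' theorem and Lemma 5.1 give (2.4) on $B_{2R_n}$. By (5.1) and the energy bound, the constants can be chosen so that a subsequence of $\Phi_n(R_n\cdot)$ converges to $\Phi_E$ almost everywhere in $B_2$.

The proof of (2.5) did not use boundedness of $\Phi_n$. Apply it from any point of $B_{R_n}$ towards points of convergence in the surrounding annulus. This shows first that $\Phi_n$ is uniformly bounded on $B_{R_n}$. As in Lemma 2.2 b), it then shows that $\sup_{B_{R_n}}\operatorname{dist}(\Phi_n,P)\to0$.

The sequence is therefore admissible on $D_n=B_{R_n}$. If $\rho_n/R_n\to0$ sufficiently slowly, the images of the discs $B_{\rho_n}(0)$ approach all vertices of $P$. By Theorem 2.5, $\psi$ realizes $P$, a contradiction. ∎

Combining the three sections, we obtain the main result.

**Theorem 5.3.** *Let $\gamma$ and $\psi$ satisfy Assumptions 1.1. Then there are a convex hexagon $\Omega$, smooth shapes $E_r$ and a number $N_0$ with the following property. For all $N\ge N_0$ and $T,\lambda>0$ there are $c,C>0$ such that, for the standard initial states and all sufficiently small $r$,*
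$$\limsup_{\varepsilon\to0}j_\varepsilon^{\psi_N}(r)\le Cr<c\le\liminf_{\varepsilon\to0}j_\varepsilon^{\psi}(r).$$

*Proof.* Take the junction from Corollary 3.2. The lower bound is part 2 of Theorem 5.2. The upper bound follows from Theorem 4.5 and part 1 of Theorem 5.2. ∎

The two problems in Theorem 5.3 have the same domain, anisotropy, surface tension, initial shape, target, time horizon and control weight. No sharp interface problem determined by these data can therefore give the limit of both optimal values.

In the isotropic case the theorem also shows that the lower bound of [22] is not always attained, even for the quartic potential. The evolution that sharpens $E_r$ to $E$ and then rests has $\iint|V-\kappa|^2=O(r)$ and involves no nucleation. Nevertheless the optimal values of the phase field problem stay above $c$.
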